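\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\SubF}{\mathsf{SubF}}
\newcommand{\Learn}{\mathsf{Learn}^{\mathsf{bin}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lX}{\mathbf{X}}
\newcommand{\lF}{\mathbf{F}}
\newcommand{\lG}{\mathbf{G}}
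\newcommand{\lU}{\mathbin{\mathbf{U}}}
\newcommand{\lW}{\mathbin{\mathbf{W}}}
\newcommand{\lR}{\mathbin{\mathbf{R}}}
\newcommand{\lM}{\mathbin{\mathbf{M}}}

\title{Learning Temporal Properties with Until Alone is\\
$\NEXP$-complete when the Size Bound is Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of separating positive from negative words by an $\LTL$-formula with at most $B$ distinct sub-formulae, where $B$ is written in binary and the propositions are part of the input. If until is the only operator allowed, the problem is $\NEXP$-complete. It is even $\NEXP$-hard to approximate the least size within $2^{N^{1-\varepsilon}}$ on samples of size $N$. On eventually constant words, we classify the $3840$ operator fragments that contain a binary Boolean connective: $48$ are $\NEXP$-complete and all others, including full $\LTL$, are $\NP$-complete.
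\end{abstract}

\section{Introduction}

In passive learning of Linear Temporal Logic ($\LTL$), one is given positive and negative executions of a system and looks for a small formula that tells them apart. The size of a formula is often taken to be its number of distinct sub-formulae, so that a repeated sub-formula is paid for once. One may also restrict the operators, in the hope of making the search easier.

Bordais, Neider and Roy~\cite{BNR23} proved that deciding whether a separating formula of size at most $B$ exists is $\NP$-complete. They observed that their hardness proof covers every fragment that keeps disjunction $\vee$ or weak until $\lW$, and they later extended the result to every fragment with a binary operator~\cite{BNR24}. These theorems assume that $B$ is written in unary, which is what allows a formula to be guessed in polynomial time. We ask how far this assumption can be removed.

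There is some reason to expect that it always can. Mascle, Fijalkow and Lagarde~\cite{MFL23}, extending~\cite{FL21}, work with a binary bound, finite words and the size of the syntax tree. They show that every fragment built from $\lX,\lF,\lG,\wedge,\vee$ has separating formulae of polynomial size whenever it has any, so that learning stays in $\NP$. They do not treat binary temporal operators. For arbitrary fragments, Bordais and Neider~\cite{BN25} prove an exponential upper bound on the size of separating formulae, and give a fragment that comes close to it on ultimately periodic words. Fortin et al.~\cite{FKR23} show that separability by queries built from conjunction and strict until is in $\mathsf{PSPACE}$. None of these works shows that learning a fragment of $\LTL$ from words lies outside $\NP$.

We show that the unary encoding is indispensable, already for the fragment $\{\vee,\lW\}$. Call a set of operators \emph{critical} if it contains $\lU$ or $\lW$ and is included in $\{\vee,\lX,\lF,\lG,\lU,\lW\}$, or if it is the dual of such a set. As in~\cite{BNR23}, the propositions are part of the input. With a binary bound, we prove the following.
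\begin{itemize}
\item Learning any critical fragment is $\NEXP$-complete, and hence unconditionally not in $\NP$. For every $\varepsilon>0$, it is $\NEXP$-hard to approximate the least size within a factor $2^{N^{1-\varepsilon}}$ on separable samples of size $N$, whereas the factor $2^N$ is trivial. Eventually constant words suffice (Theorem~\ref{thm:hard}).
\item On eventually constant words, every other fragment that contains a binary Boolean connective is $\NP$-complete (Theorem~\ref{thm:easy}).
\end{itemize}
On such words, for example, $\{\vee,\lU\}$ is $\NEXP$-complete, while $\{\vee\}$, $\{\wedge,\lU\}$ and $\{\vee,\lU,\lR\}$ are $\NP$-complete.

The hardness proof has two stages. First, we turn a quantified Boolean program into a sample whose separating formulae encode winning strategies, and in which two plays can share a sub-formula only if they agree on some chosen variables. Second, we reduce two-prover games to the problem of maximising this sharing. The second stage uses known ideas. A binary bound on a shared structure also causes $\NEXP$-hardness for small proofs in description logics~\cite{ABB20}, and our decoding of prover strategies is the usual one for minimum label cover~\cite{ABSS97}. For the $\NP$ upper bounds, we show that every formula agrees on the sample with a formula of polynomial size. The main case is that of fragments with disjunction, until and release.

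\section{$\LTL$ learning with a binary bound}

\subsection{Syntax and semantics}

\paragraph{Words.}
Let $\prop$ be a finite non-empty set of propositions. For $w\in(2^\prop)^\omega$ and $i\ge 0$, we write $w[i]$ for the letter at position $i$ and $w[i:]$ for the suffix that starts there. An ultimately periodic word $u\cdot v^\omega$ has size $|u|+|v|$. It is \emph{eventually constant} if $|v|=1$, and \emph{constant} if all its letters are equal.

\paragraph{Syntax.}
We use the twelve operators of~\cite{BNR23}:
\[
\Op:=\{\neg,\wedge,\vee,\Rightarrow,\Leftrightarrow,\lX,\lF,\lG,\lU,\lR,\lW,\lM\}.
\]
For $O\subseteq\Op$, an \emph{$O$-formula} is built from propositions with operators in $O$. The \emph{size} of $\varphi$ is the cardinality of its set of sub-formulae $\SubF(\varphi)$.

\paragraph{Semantics.}
The semantics is the usual non-strict one. Thus $w\models\varphi\lU\psi$ if there is $i\geq0$ such that $w[i:]\models\psi$ and $w[j:]\models\varphi$ for all $j<i$. Moreover,
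\[
\varphi\lW\psi\equiv(\varphi\lU\psi)\vee\lG\varphi,\qquad
\varphi\lR\psi\equiv\neg(\neg\varphi\lU\neg\psi),\qquad
\varphi\lM\psi\equiv(\varphi\lR\psi)\wedge\lF\varphi .
\]
We will often use the expansion laws
\begin{align}
\chi&\equiv\psi\vee(\varphi\wedge\lX\chi) &&\text{for }\chi=\varphi\lU\psi\text{ or }\chi=\varphi\lW\psi,\label{eq:U}\\
\chi&\equiv\psi\wedge(\varphi\vee\lX\chi) &&\text{for }\chi=\varphi\lR\psi\text{ or }\chi=\varphi\lM\psi.\label{eq:R}
\end{align}
We also use an observation from~\cite{BNR23}. On a constant word, $\lX,\lF,\lG$ act as the identity, $\lU$ and $\lR$ return their right argument, $\lW$ acts as $\vee$, and $\lM$ acts as $\wedge$. In particular, a formula without $\neg,\Rightarrow,\Leftrightarrow$ is true on $\prop^\omega$ and false on $\emptyset^\omega$.

\paragraph{Duality.}
The \emph{dual} of a formula without $\neg,\Rightarrow,\Leftrightarrow$ is obtained by exchanging $\vee$ with $\wedge$, $\lF$ with $\lG$, $\lU$ with $\lR$, and $\lW$ with $\lM$. It has the same size. It is true on a word exactly when the original formula is false on the word with all letters complemented.

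\subsection{Decision problems}

A \emph{sample} $\cS=(\prop,\mathcal P,\mathcal N)$ has finite sets $\mathcal P$ and $\mathcal N$ of positive and negative ultimately periodic words. Its size $N$ is $|\prop|$ plus the sum of the sizes of its words. A formula \emph{separates} $\cS$ if it is true on every word of $\mathcal P$ and false on every word of $\mathcal N$. We write $\opt_O(\cS)$ for the least size of a separating $O$-formula, which is $\infty$ if there is none. If $\opt_O(\cS)$ is finite, then it is at most $2^N$, since sub-formulae that agree on all suffixes of the sample can be merged~\cite[Theorem~18]{BN25}.

\begin{definition}
For $O\subseteq\Op$, the problem $\Learn(O)$ is the following.
\begin{itemize}
\item Input: a sample $\cS$ and an integer $B$ written in binary.
\item Output: yes if and only if $\opt_O(\cS)\le B$.
\end{itemize}
\end{definition}

One can guess at most $B$ sub-formulae and evaluate them on all suffixes of the sample. This gives the general upper bound.

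\begin{proposition}\label{prop:upper}
For every $O\subseteq\Op$, the problem $\Learn(O)$ is in $\NEXP$.
\end{proposition}

\begin{definition}
A set $O\subseteq\Op$ is \emph{critical} if one of the following holds:
\begin{itemize}
\item $O\subseteq\{\vee,\lX,\lF,\lG,\lU,\lW\}$ and $O$ contains $\lU$ or $\lW$;
\item $O\subseteq\{\wedge,\lX,\lF,\lG,\lR,\lM\}$ and $O$ contains $\lR$ or $\lM$.
\end{itemize}
\end{definition}

\section{Learning critical fragments is $\NEXP$-hard}

This section proves the following theorem.

\begin{theorem}\label{thm:hard}
Let $O$ be critical. The following hold already for samples of eventually constant words, with no bound on the number of propositions.
\begin{enumerate}
\item For every $n\ge1$, there is a sample $\cS$ of size linear in $n$ with $2^n\le\opt_O(\cS)<\infty$.
\item Let $\varepsilon>0$. Given $B$ in binary and a sample $\cS$ of size $N$ with $\opt_O(\cS)<\infty$, it is $\NEXP$-hard to distinguish $\opt_O(\cS)\le B$ from $\opt_O(\cS)>2^{N^{1-\varepsilon}}B$.
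\item The problem $\Learn(O)$ is $\NEXP$-complete.
\end{enumerate}
\end{theorem}

By duality, it is enough to treat the first kind of critical set. We therefore fix $O\subseteq\{\vee,\lX,\lF,\lG,\lU,\lW\}$ and an operator $\circ\in O\cap\{\lU,\lW\}$. Our samples simulate the following programs.

\begin{definition}
A \emph{script} over a set $\Var$ of Boolean variables is a sequence $\Pi=I_0,\dots,I_{K-1}$ of instructions, with $K\geq1$. An instruction is a quantifier $\exists x$ or $\forall x$, or a \emph{test}, which is a set of one to three literals. Each variable is quantified exactly once, before any test that mentions it.

A \emph{state} is a pair $(k,v)$, where $0\le k\le K$ and $v:\Var\to\{0,1\}$ is zero on the variables that $I_0,\dots,I_{k-1}$ do not quantify. We write $v[x]$ for $v$ with $x$ set to $1$. A \emph{strategy} is a set $\cT$ of states that contains $(0,\mathbf 0)$ and such that, for all $(k,v)\in\cT$ with $k<K$:
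\begin{itemize}
\item if $I_k$ is a test, then $v$ satisfies one of its literals and $(k+1,v)\in\cT$;
\item if $I_k=\exists x$, then $(k+1,v)\in\cT$ or $(k+1,v[x])\in\cT$;
\item if $I_k=\forall x$, then $(k+1,v)\in\cT$ and $(k+1,v[x])\in\cT$.
\end{itemize}
\end{definition}

We set $C_k:=I_k$ if $I_k$ is a test, $C_k:=\{x,\neg x\}$ if $I_k=\exists x$, and $C_k:=\{x\}$ if $I_k=\forall x$.

\begin{definition}\label{def:reduction}
The sample $\cS_\Pi$ uses the following propositions $p$, for $0\le k<K$. Each comes with two sets of positions $J(p)$ and $T(p)$.
\[
\begin{array}{l|l|l}
p & J(p) & T(p)\\ \hline
a_{k,\ell}\quad(\ell\in C_k) & \{4k,\,4k+1\} & \{4k+4\}\\
e_k & \{4k+2,\,4k+3\} & \{4k+4\}\\
b_k & \{4k+5\} & \{4k,\dots,4k+4\}\\
q_k\quad(\text{if }I_k=\exists x) & \{4k+5\} & \{4k+2\}\\
q_k\quad(\text{if }I_k=\forall x) & \{4k+2\} & \{4k+2\}\\
f & \{4K\} & \{4K\}
\end{array}
\]
The only positive word is $\pi$, where $p\in\pi[j]$ if and only if $j\in J(p)$. The negative words are:
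\begin{itemize}
\item the \emph{guard} $\gamma:=\emptyset\cdot\prop^\omega$;
\item the \emph{clock} $\kappa$, where $p\notin\kappa[t]$ if and only if $t\in T(p)$;
\item for each variable $x$, quantified by $I_k$, the \emph{register}
\[
\rho_x:=\{a_{h,x}\mid x\in C_h\}\cdot(\prop\setminus\{q_k\})\cdot\{a_{h,\neg x}\mid \neg x\in C_h\}\cdot\prop^\omega .
\]
\end{itemize}
\end{definition}

The word $\pi$ ends in $\emptyset^\omega$, and the negative words end in $\prop^\omega$. There are at most $6K$ propositions, and the size of $\cS_\Pi$ is at least $K$ and linear in $K$. Positions $0$ and $2$ of $\rho_x$ stand for the values $0$ and $1$ of $x$.

\begin{example}
Consider the script with the single instruction $\forall x$. Omitting indices, we have
\[
\pi=\{a\}\{a\}\{e,q\}\{e\}\{f\}\{b\}\,\emptyset^\omega,\qquad
\rho_x=\{a\}\{a,b,e,f\}\,\emptyset\,\prop^\omega .
\]
The sets of propositions missing from the first five letters of $\kappa$ are $\{b\}$, $\{b\}$, $\{b,q\}$, $\{b\}$ and $\{a,b,e,f\}$. With $\theta:=e\lU(f\lU b)$, the formula $((a\lU\theta)\lU q)\lU\theta$ separates the sample. Its two occurrences of $\theta$ deal with $x=1$ and $x=0$, respectively.
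\end{example}

\begin{definition}
A \emph{triple} $(t,V,j)$ consists of $t,j\in\mathbb N$ and a finite set $V\subseteq\Var\times\mathbb N$. Its \emph{negative suffixes} are $\gamma$, $\kappa[t:]$ and the words $\rho_x[i:]$ for $(x,i)\in V$. A formula is \emph{false at $(t,V)$} if it is false on all these suffixes. It \emph{wins} the triple if, in addition, it is true on $\pi[j:]$.

For a valuation $v$, let $V_v:=\{(x,2v(x))\mid x\in\Var\}$. A formula wins the state $(k,v)$ if it wins the triple $(4k,V_v,4k)$.
\end{definition}

A formula separates $\cS_\Pi$ exactly when it wins $(0,\mathbf 0)$. When discussing the instruction $I_k$, we use \emph{relative} positions in $\kappa$ and $\pi$, that is, we subtract $4k$ from $t$ and $j$.

\subsection{The easy direction}

Let $\cT$ be a strategy. Put $E_k(\chi):=e_k\circ(\chi\circ b_k)$ and $A_{k,\ell}(\chi):=a_{k,\ell}\circ E_k(\chi)$. For $(k,v)\in\cT$, define $\chi_{k,v}$ by downward induction on $k$, starting from $\chi_{K,v}:=f$.
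\begin{enumerate}
\item[(i)] If $I_k$ is a test, or if $I_k=\exists x$ and $(k+1,v)\in\cT$, then $\chi_{k,v}:=A_{k,\ell}(\chi_{k+1,v})$, where $\ell$ is the first literal of $C_k$ that $v$ satisfies.
\item[(ii)] If $I_k=\exists x$ and $(k+1,v)\notin\cT$, then $\chi_{k,v}:=(A_{k,x}(\chi_{k+1,v[x]})\circ q_k)\circ b_k$.
\item[(iii)] If $I_k=\forall x$, then $\chi_{k,v}:=(A_{k,x}(\chi_{k+1,v[x]})\circ q_k)\circ E_k(\chi_{k+1,v})$.
\end{enumerate}

\begin{lemma}\label{lem:complete}
The formula $\chi_{0,\mathbf 0}$ separates $\cS_\Pi$. If for each $k$ there are at most $D$ distinct formulae $\chi_{k,v}$, then its size is at most $13KD$.
\end{lemma}
\begin{proof}
Each of (i)--(iii) applies $\circ$ at most seven times, so the size is at most $6K+7KD$. We show by downward induction that $\chi_{k,v}$ wins $(k,v)$. This is clear for $k=K$. For the induction step we use two rules, which hold on any word for $i\le i'$.
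\begin{itemize}
\item If $\psi$ is false at $i,\dots,i'$ and $\varphi$ is false at $i'$, then $\varphi\circ\psi$ is false at $i,\dots,i'$.
\item If $\varphi$ is true at $i,\dots,i'-1$ and $\psi$ is true at $i'$, then $\varphi\circ\psi$ is true at $i,\dots,i'$.
\end{itemize}
Positions are relative. Suppose that $\chi$ wins $(k+1,v')$. Then $E_k(\chi)$ is false at $(t,V_{v'})$ for $0\le t\le4$, and true at positions $2,\dots,5$ of $\pi$. If $v'$ satisfies $\ell\in C_k$, then $a_{k,\ell}$ is false at $(4,V_{v'})$. In that case $A_{k,\ell}(\chi)$ is false at $(t,V_{v'})$ for $0\le t\le4$, and true at positions $0,\dots,5$ of $\pi$. This settles (i).

In (ii) and (iii), let $\lambda:=A_{k,x}(\chi_{k+1,v[x]})\circ q_k$. The proposition $q_k$ is false at $(2,V_{v[x]})$ and at positions $0,1,2$ of $\rho_x$. By the first rule, $\lambda$ is false at $(2,V_v)$. The right argument of $\chi_{k,v}$ is false at $(t,V_v)$ for $0\le t\le2$. Hence $\chi_{k,v}$ is false at $(0,V_v)$.

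It remains to look at $\pi$. In (ii), $\lambda$ is true at $0,\dots,4$ and $b_k$ is true at $5$. In (iii), $\lambda$ is true at $0$ and $1$, and $E_k(\chi_{k+1,v})$ is true at $2$. In both cases $\chi_{k,v}$ is true at $0$.
\end{proof}

\subsection{The hard direction}

Fix an $O$-formula $\Phi$ that separates $\cS_\Pi$. A triple or a state is \emph{covered} if some sub-formula of $\Phi$ wins it. We say that $\Pi$ \emph{reads} a set $Y\subseteq\Var$ \emph{from index $k^*$} if $I_{k^*},\dots,I_{K-1}$ are exactly the tests $\{y,\neg y\}$ for $y\in Y$. Every valuation passes these tests. Their purpose is to prevent sharing.

\begin{lemma}\label{lem:sound}
The covered states form a strategy. Moreover, if $\Pi$ reads $Y$ from index $k^*$ and a sub-formula of $\Phi$ wins both $(k^*,v)$ and $(k^*,v')$, then $v$ and $v'$ agree on $Y$.
\end{lemma}

We first show how one covered triple gives rise to others. We then follow these steps across an instruction.

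\subsubsection{Advancing by one position}

A formula that wins a triple is false on $\gamma$, so it does not start with $\lX$ or $\lF$. It is true on a suffix of $\pi$, so it does not start with $\lG$.

\begin{lemma}\label{lem:local}
Let $(t,V,j)$ be covered.
\begin{enumerate}
\item Some proposition wins $(t,V,j')$ for some $j'\ge j$.
\item Suppose that no proposition wins $(t,V,j)$. Then some $\chi\in\SubF(\Phi)$ wins $(t,V,j)$, is true on $\pi[j+1:]$, and is false on $\kappa[t+1:]$ or on $\rho_x[i+1:]$ for some $(x,i)\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, we use induction on a winning formula. If a disjunction wins, then so does one of its disjuncts. If $\varphi\lU\psi$ or $\varphi\lW\psi$ wins, then $\psi$ is false at $(t,V)$ by~\eqref{eq:U}. As $\pi$ ends in $\emptyset^\omega$, the formula $\psi$ is also true on $\pi[j':]$ for some $j'\ge j$.

For item~2, choose a winning $\chi\in\SubF(\Phi)$ that has no winning proper sub-formula. It is neither a proposition nor a disjunction, so it is $\varphi\lU\psi$ or $\varphi\lW\psi$. Since $\psi$ is false at $(t,V)$ and does not win, it is false on $\pi[j:]$. By~\eqref{eq:U}, $\varphi$ is true on $\pi[j:]$ and $\chi$ is true on $\pi[j+1:]$. Since $\varphi$ does not win, it is true on some negative suffix $w$ of the triple. By~\eqref{eq:U} again, $\chi$ is false on $w[1:]$. Finally, $w\neq\gamma$ because $\gamma[1:]=\prop^\omega$.
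\end{proof}

Say that $V$ is \emph{at rest} if $V\subseteq\Var\times\{0,2\}$. If $(x,0)\in V$, let $V[x]$ be the result of replacing $(x,0)$ by $(x,2)$ in $V$.

\begin{lemma}\label{lem:step}
Let $(t,V,j)$ be covered, with $V$ at rest, and suppose that no proposition wins it. Then one of the following holds.
\begin{description}
\item[Tick.] The triples $(t+1,V,j)$, $(t,V,j+1)$ and $(t+1,V,j+1)$ are all covered.
\item[Write.] We have $t=4k+2$, where $I_k$ quantifies a variable $x$ with $(x,0)\in V$. Moreover, $j<\max J(q_k)$ and $(t,V[x],j)$ is covered.
\end{description}
\end{lemma}
\begin{proof}
Take $\chi$ from Lemma~\ref{lem:local}(2). If $\chi$ is false on $\kappa[t+1:]$, then Tick holds. Otherwise $\chi$ is false on $\rho_x[i+1:]$ for some $(x,i)\in V$. Here $i=0$, because $\rho_x[3:]=\prop^\omega$. Let $I_k$ quantify $x$, and let $V_1$ be $V$ with $(x,0)$ replaced by $(x,1)$. Then $(t,V_1,j)$ is covered.

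The only proposition that is false on $\rho_x[1:]$ is $q_k$. Lemma~\ref{lem:local}(1) therefore gives $t=4k+2$ and $j\le\max J(q_k)$. The inequality is strict, as otherwise $q_k$ would win $(t,V,j)$. So no proposition wins $(t,V_1,j)$, and Lemma~\ref{lem:local}(2) gives a formula $\chi'$ for this triple.

By Lemma~\ref{lem:local}(1), $\chi'$ is not false on $\kappa[t+1:]$, nor on $\rho_y[1:]$ for any $y\ne x$, since $q_k$ is true on these words. It is not false on any $\rho_y[3:]$ either. Hence $\chi'$ is false on $\rho_x[2:]$, and it wins $(t,V[x],j)$.
\end{proof}

\subsubsection{Crossing an instruction}

For $V$ at rest, say that the literal $y$ \emph{holds in $V$} if $(y,0)\notin V$, and that $\neg y$ holds in $V$ if $(y,2)\notin V$. Thus $\ell\in C_k$ holds in $V$ exactly when $a_{k,\ell}$ is false at $(4k+4,V)$.

\begin{lemma}\label{lem:cross}
Let $k<K$ and let $(4k,V,4k)$ be covered, with $V$ at rest.
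\begin{enumerate}
\item There is a set $V'$ such that $(4k+4,V',4k+4)$ is covered and some literal of $C_k$ holds in $V'$. Either $V'=V$, or $I_k$ quantifies $x$ and $V'=V[x]$.
\item If $I_k=\forall x$, then $(4k+4,V,4k+4)$ is covered.
\end{enumerate}
\end{lemma}
\begin{proof}
Positions are relative. We read two facts off the table of Definition~\ref{def:reduction}.
\begin{enumerate}
\item[(a)] For $0\le t,j\le3$, a proposition can win a triple $(t,\cdot,j)$ only if $(t,j)$ is $(0,1)$ or $(2,2)$.
\item[(b)] For $t\ge4$, a proposition can win a triple $(t,\cdot,1)$ only if $t=4$ and it is some $a_{k,\ell}$.
\end{enumerate}
Also, for $0\le t\le 4$, Write is possible only if $t=2$.

We prove item~1. From $(0,V,0)$, two Ticks show that $(1,V,1)$ and then $(2,V,1)$ are covered. There, Lemma~\ref{lem:step} gives either a Tick, or a Write followed by a Tick. So $(3,V',1)$ and $(3,V',2)$ are covered, for a set $V'$ of the stated form. From $(3,V',2)$, two Ticks give $(3,V',3)$ and then $(4,V',4)$. From $(3,V',1)$, one Tick gives $(4,V',1)$.

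Suppose that no literal of $C_k$ holds in $V'$. By (b), no proposition wins $(4,V',1)$, so $(5,V',1)$ is covered. By (b) again, we can then apply Lemma~\ref{lem:step} forever while keeping $j=1$. Each variable is written at most once, so we reach covered triples with arbitrarily large $t$. This is impossible, because $\kappa$ ends in $\prop^\omega$.

We prove item~2. From $(0,V,0)$, successive Ticks give $(1,V,1)$, $(1,V,2)$ and $(2,V,3)$. At this last triple Write is excluded, since $I_k$ is universal and Write would require $j<2$. Two more Ticks give $(3,V,3)$ and $(4,V,4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
The formula $\Phi$ wins $(0,\mathbf 0)$. Let $(k,v)$ be a covered state with $k<K$, and apply Lemma~\ref{lem:cross} to $V_v$. For tests and existential quantifiers, item~1 is what a strategy requires. If $I_k=\forall x$, then the only literal of $C_k$ is $x$, which does not hold in $V_v$. So item~1 covers $(k+1,v[x])$, and item~2 covers $(k+1,v)$.

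Now suppose that one sub-formula wins both $(k^*,v)$ and $(k^*,v')$. Then $(4k^*,V,4k^*)$ is covered for $V:=V_v\cup V_{v'}$. Apply Lemma~\ref{lem:cross}(1) to each of the remaining tests in turn. It shows that, for every $y\in Y$, one of $y$ and $\neg y$ holds in $V$. This means that $v(y)=v'(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

For item~1, take the script that quantifies $y_1,\dots,y_n$ universally and then reads them. It has a strategy, so its sample is separable by Lemma~\ref{lem:complete}. Every strategy contains all $2^n$ states $(n,v)$. By Lemma~\ref{lem:sound}, these states are won by distinct sub-formulae of any separating $O$-formula.

For the other items, let $g(r,\alpha,u)$ be a Boolean circuit of fan-in two, with three blocks of input bits and any number of output bits. Define
\[
\mu(g):=\min_{\sigma}\ \bigl|\{g(r,\sigma(r),u)\mid r,u\}\bigr|,
\]
where $\sigma$ ranges over all functions from values of $r$ to values of $\alpha$.

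\begin{lemma}\label{lem:image}
Let $m:=|r|+|u|\geq1$. From $g$, one can compute in polynomial time a script $\Pi$, whose length $K$ is linear in the size of $g$, such that
\[
2^m\mu(g)\le\opt_O(\cS_\Pi)\le13K\cdot2^m\mu(g).
\]
\end{lemma}
\begin{proof}
The first part of $\Pi$ quantifies $\forall r\,\exists\alpha\,\forall u$ bit by bit. It then quantifies one existential variable per gate, and tests the clauses stating that each gate has the correct value. The second part quantifies $m$ fresh variables $z$ universally. Then, from some index $k^*$, it reads the set $Y$ made of the output gates and the variables $z$.

Consider a separating $O$-formula. Its covered states form a strategy. So for each $r$ there is a value $\sigma(r)$ such that, for all $u$ and $z$, some covered state $(k^*,v)$ gives $Y$ the value $(g(r,\sigma(r),u),z)$. There are at least $2^m\mu(g)$ such values. By Lemma~\ref{lem:sound}, they need distinct sub-formulae.

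Conversely, let $\sigma$ attain $\mu(g)$. Let $\cT$ consist of the states reached by choosing $\alpha=\sigma(r)$ and the correct gate values. At each index in the first part, $\cT$ has at most $2^m$ states. The second part has only universal quantifiers and tests on $Y$. There, by downward induction, $\chi_{k,v}$ depends only on $k$ and on the restriction of $v$ to $Y$. For each $k$, this restriction takes at most $2^m\mu(g)$ values. We conclude by Lemma~\ref{lem:complete}.
\end{proof}

It remains to show that $\mu$ is hard to approximate. In a \emph{two-prover game}, a verifier draws a uniform string $r$ and sends a question $Q_i(r)$ to each prover $i\in\{1,2\}$. Prover $i$ returns an answer $\alpha_i$ that depends only on its question. The verifier accepts or rejects $(r,\alpha_1,\alpha_2)$. The \emph{value} of the game is the largest acceptance probability that the provers can achieve. We use two published results.
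\begin{itemize}
\item Every $L\in\NEXP$ has a polynomial-time verifier whose game on input $w$ has value $1$ if $w\in L$, and value at most $1/2$ otherwise (Feige and Lov\'asz~\cite{FL92}, building on~\cite{BFL91}).
\item There is $\delta>0$ with the following property. Suppose that a game has value at most $3/4$, answers of at most $A$ bits, and a verdict that depends only on the questions and answers. Then its $h$-fold parallel repetition has value at most $2^{-\delta h/A}$ (Raz~\cite{Raz98}).
\end{itemize}
To meet the condition on the verdict, modify the first game in the standard way. Send $r$ to one prover and ask for both answers. Send $(i,Q_i(r))$ to the other for a random $i$, and check acceptance and consistency. Value $1$ is preserved, and a value of at most $1/2$ becomes at most $3/4$.

\begin{proof}[Proof of items 2 and 3]
We may assume $\varepsilon<1$. Let $L\in\NEXP$, let $w$ have length $n\geq2$, and let $s\ge3$ be a parameter. Parallel repetition gives a game of value $1$ if $w\in L$, and of value at most $2^{-2s}$ otherwise. Its questions and verdict are computed by circuits of size $s$ times a polynomial in $n$. By adding unused bits, we may assume that the length $\nu$ of $r$ is at least $s$. Define
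\[
g\bigl(r,(\alpha_1,\alpha_2),(i,r')\bigr):=
\begin{cases}
(0,r,i,r') & \text{if $(r,\alpha_1,\alpha_2)$ is rejected,}\\
(1,\alpha_i,i,r') & \text{if it is accepted and }Q_i(r')=Q_i(r),\\
(2) & \text{otherwise,}
\end{cases}
\]
where $i\in\{1,2\}$, $|r'|=\nu$, and the outputs are padded to a common length.

Suppose that $w\in L$. Let $\sigma(r)$ be the answers of provers that always win. The first kind of output never occurs, and in the second kind $\alpha_i$ is determined by $(i,r')$. Hence $\mu(g)\le2^{\nu+1}+1\le2^{\nu+2}$.

Suppose that $w\notin L$. We claim that $\mu(g)>2^{\nu+s-2}$. Otherwise, with $\Lambda:=2^{s-3}$, some function $\sigma=(\sigma_1,\sigma_2)$ produces at most $\Lambda2^{\nu+1}$ outputs. Call $r$ \emph{accepted} if the verifier accepts $(r,\sigma(r))$. Every other $r$ produces $2^{\nu+1}$ outputs of its own. As $\Lambda\le2^\nu/4$, at least three quarters of all $r$ are accepted. Let
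\[
H_i(Q):=\{\sigma_i(r)\mid r\text{ is accepted and }Q_i(r)=Q\}.
\]
The number of outputs of the second kind is $\sum_{r'}\bigl(|H_1(Q_1(r'))|+|H_2(Q_2(r'))|\bigr)$, so the summand has mean at most $2\Lambda$. By Markov's inequality, at least half of all $r$ are accepted and have a summand of at most $8\Lambda$. For these $r$, we have $|H_1(Q_1(r))|\cdot|H_2(Q_2(r))|\le16\Lambda^2$.

Let prover $i$ answer each question $Q$ with an independent uniform element of $H_i(Q)$, or arbitrarily if this set is empty. For each $r$ as above, the answers equal $\sigma(r)$ with probability at least $1/(16\Lambda^2)$. So some fixed choice of answers wins with probability at least $1/(32\Lambda^2)>2^{-2s}$. This contradiction proves the claim.

Now apply Lemma~\ref{lem:image} and set $B:=13K\cdot2^{m+\nu+2}$. The sample $\cS_\Pi$ is always separable. If $w\in L$, then $\opt_O(\cS_\Pi)\le B$. Otherwise, $\opt_O(\cS_\Pi)>B\cdot2^s/(208K)$. We have $K\le N\le s\,n^c$ for a constant $c$ that depends only on $L$. Choose $s:=n^d$, where the integer $d\geq2$ satisfies $(c+d)(1-\varepsilon)<d$. The reduction then runs in polynomial time, and $2^s/(208K)\ge2^{N^{1-\varepsilon}}$ for all large $n$. This proves item~2. Item~3 follows from item~2 and Proposition~\ref{prop:upper}.
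\end{proof}

\subsection{Discussion}

We make three remarks on the scope of the proof.
\begin{itemize}
\item The samples of Definition~\ref{def:reduction} have one positive word, and all negative words but one have size at most $4$.
\item A formula without $\lX$ has the same value on a finite trace $u\beta$, where $\beta$ is a letter, as on $u\beta^\omega$. So for critical sets without $\lX$, Theorem~\ref{thm:hard} also holds on finite traces.
\item Counting \emph{distinct} sub-formulae matters. The least size of a separating syntax tree can be computed in deterministic exponential time, by running Knuth's shortest-derivation algorithm~\cite{Knuth77} on the at most $2^N$ sets of suffixes.
\end{itemize}

\section{Learning the other fragments with a binary Boolean connective}

We now show that, on eventually constant words, Theorem~\ref{thm:hard} extends to no other fragment with a binary Boolean connective.

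\begin{theorem}\label{thm:easy}
Let $O\subseteq\Op$ contain one of $\wedge,\vee,\Rightarrow,\Leftrightarrow$, and suppose that $O$ is not critical. On samples $\cS$ of eventually constant words, $\opt_O(\cS)$ is either infinite or polynomially bounded in the size of $\cS$, and $\Learn(O)$ is $\NP$-complete.
\end{theorem}

A \emph{frame} is a finite set $\Pos$ of eventually constant words that is closed under suffixes and contains $\emptyset^\omega$ and $\prop^\omega$. A sample of size $N$ as in the theorem lies in a frame with at most $N+2$ elements. In this section, $n:=|\Pos|$, and $w^+:=w[1:]$. We write $\varphi\sim\psi$ if the two formulae agree on every word of $\Pos$. As $\Pos$ is closed under suffixes, $\sim$ is a congruence for all operators.

\begin{definition}
A set $O$ is \emph{short} if there is a polynomial $P$ such that, for every set of propositions and every frame, each $O$-formula is $\sim$-equivalent to an $O$-formula of size at most $P(n)$.
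\end{definition}

We will show that all the sets in Theorem~\ref{thm:easy} are short.

\subsection{Tame formulae}

The \emph{vector} of a formula is the element of $\mathbb F_2^{\Pos}$ that indicates where the formula is false. Let $\Sigma$ be a finite set of $O$-formulae closed under sub-formulae. A formula $\theta$ is \emph{known} to $\Sigma$ if the following two conditions hold:
\begin{itemize}
\item for all $w,w'\in\Pos$, some $\sigma_{w,w'}\in\Sigma$ agrees with $\theta$ on both $w$ and $w'$;
\item the vector of $\theta$ lies in the span of the vectors of $\Sigma$.
\end{itemize}
A formula is \emph{tame} if all its sub-formulae are known. The \emph{cost} of a family of formulae is the number of their distinct sub-formulae outside $\Sigma$.

\begin{lemma}\label{lem:tame}
Suppose that there is a polynomial $P$ such that, for every frame and every $\Sigma$, each tame $O$-formula is $\sim$-equivalent to an $O$-formula of cost at most $P(n)$. Then $O$ is short.
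\end{lemma}
\begin{proof}
Start from $\Sigma=\emptyset$. While some $O$-formula is not tame, choose one that is not known but whose arguments are tame. Replace its arguments by equivalent formulae of cost at most $P(n)$, and add the result and its sub-formulae to $\Sigma$.

Each round adds at most $2P(n)+1$ formulae. It also realises a new pair of truth values on some pair of words, or increases the dimension of the span. So there are at most $4n^2+n$ rounds. At the end, $\Sigma$ has polynomial size and every $O$-formula is tame.
\end{proof}

\subsection{Disjunction with release}

\begin{lemma}\label{lem:release}
Let $O\subseteq\{\vee,\lX,\lF,\lG,\lU,\lW,\lR,\lM\}$ contain $\vee$ and one of $\lR,\lM$. Then $O$ is short.
\end{lemma}

Fix a frame, a set $\Sigma$ as above, and $\diamond\in O\cap\{\lR,\lM\}$. A \emph{task} $(c,w)$ consists of a word $w\in\Pos$ and a family $c=(c_i)_{i\in I}$ of at most $n$ words of $\Pos$, possibly with repetitions. A formula \emph{solves} the task if it is true on $w$ and false on every $c_i$. For $u\in\Pos$, let $h(u)$ be the least $t$ such that $u[t:]$ is constant. The \emph{weight} of the task is
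\[
d:=1+h(w)+\sum_{i\in I}(1+h(c_i))\le n^2+n .
\]

We will build solutions by induction on the weight. The operator $\lU$ needs two recursive calls, which could make the result exponentially large. To avoid this, we record which words the first call has disposed of, and we leave them out of the second call.

\begin{definition}
A \emph{ladder} of height $r\geq0$ for $(c,w)$ consists of distinct indices $i_1,\dots,i_r\in I$ and $O$-formulae $\theta_0,\dots,\theta_r$, all true on $w$, such that:
\begin{itemize}
\item for $s\leq r$, the formula $\theta_s$ is false on $c_i$ for all $i\in I\setminus\{i_1,\dots,i_s\}$;
\item for $s<r$, the formula $\theta_s$ is false on every suffix of $c_{i_{s+1}}$.
\end{itemize}
\end{definition}

In particular, $\theta_0$ solves the task.

\begin{lemma}\label{lem:ladder}
If a tame $O$-formula solves a task of weight $d$, then the task has a ladder of some height $r$ and of cost at most $(n+1)(d+rd^2)$.
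\end{lemma}
\begin{proof}
We use induction on $d$. Let $\chi$ be a tame solution of $(c,w)$ such that no proper sub-formula of $\chi$ is a solution. For each $i\in I$, tameness gives $\sigma_i\in\Sigma$ that is true on $w$ and false on $c_i$. If $\chi$ is a proposition, then it is a ladder of height $0$. Assume that it is not.

In each of the next four cases, a sub-formula of $\chi$ solves a task of smaller weight. We take a ladder for that task and apply one operator to each of its formulae. This keeps the height $r$ and adds at most $r+1\le n+1$ to the cost, as required.
\begin{enumerate}
\item Suppose that $\chi$ is false on $c_i^+$ for some non-constant $c_i$. Then $\chi$ solves the task in which $c_i$ is replaced by $c_i^+$. Replace each $\theta_s$ by $\sigma_i\diamond\theta_s$. By~\eqref{eq:R}, this formula is true on $w$ and false wherever $\theta_s$ is false. It is also false on $c_i$ whenever $\theta_s$ is false on $c_i^+$.
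\item Suppose that $\lM\in O$ and that some $c_i$ is constant. Delete $i$ from the task, and replace each $\theta_s$ by $\sigma_i\lM\theta_s$. This formula is true on $w$, false on $c_i$, and false wherever $\theta_s$ is false.
\item Suppose that $\chi=\lX\varphi$. Then $\varphi$ solves $((c_i^+)_{i\in I},w^+)$. By minimality this task differs from $(c,w)$, so its weight is smaller. Replace each $\theta_s$ by $\lX\theta_s$.
\item Suppose that $\chi=\lF\varphi$ and that case~1 does not apply. Since $\chi$ is false on every $c_i^+$, all $c_i$ are constant. The formula $\varphi$ solves $(c,w')$ for a suffix $w'$ of $w$, and $w'\neq w$ by minimality. Replace each $\theta_s$ by $\lF\theta_s$.
\end{enumerate}

Now assume that none of these cases applies. For every non-constant $c_i$, the formula $\chi$ is then false on $c_i$ and true on $c_i^+$. We use the expansion laws on these words, and the behaviour of the operators on constant words for the other $c_i$.
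\begin{itemize}
\item If $\chi$ is $\lG\psi$, $\varphi\lR\psi$ or $\varphi\lM\psi$, then $\psi$ is true on $w$ and false on every $c_i$. For $\lM$, this uses the fact that no $c_i$ is constant.
\item If $\chi$ is $\varphi\vee\psi$ or $\varphi\lW\psi$, then both arguments are false on every $c_i$, and one of them is true on $w$.
\end{itemize}
Both situations contradict minimality. Hence $\chi=\varphi\lU\psi$.

The formula $\psi$ is false on every $c_i$, so by minimality it is false on $w$. Thus $w$ is not constant, $\varphi$ is true on $w$, and $\chi$ is true on $w^+$. By~\eqref{eq:U}, $\varphi$ is false on every non-constant $c_i$. As $\varphi$ is not a solution, some $c_{i^*}$ is constant.

The formula $\chi$ solves $(c,w^+)$, so by induction this task has a ladder $\theta_0,\dots,\theta_r$ with indices $i_1,\dots,i_r$. We may assume that $r\ge1$: if $r=0$, put $\theta_1:=\theta_0$ and $i_1:=i^*$, at no cost. Next, delete $i_1,\dots,i_r$ from the task $(c,w)$. The resulting task has smaller weight and is solved by $\chi$. By induction, it has a ladder $\theta'_r,\dots,\theta'_{r+r'}$ with indices $i_{r+1},\dots,i_{r+r'}$. Define
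\[
\theta'_s:=\theta'_{s+1}\lU\theta_s\qquad\text{for }s=r-1,\dots,0 .
\]
We check the conditions on $\theta'_s$ by downward induction. It is true on $w$, because $\theta'_{s+1}$ is true on $w$ and $\theta_s$ is true on $w^+$. It is false on every suffix of $c_{i_{s+1}}$, because $\theta_s$ is. It is false on $c_i$ for $i\notin\{i_1,\dots,i_{s+1}\}$, because both of its arguments are.

So $\theta'_0,\dots,\theta'_{r+r'}$ is a ladder for $(c,w)$. Its cost is at most
\[
(n+1)\bigl(2(d-1)+(r+r')(d-1)^2\bigr)+r\ \le\ (n+1)\bigl(d+(r+r')d^2\bigr),
\]
where the inequality uses $1\le r\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
Let $\chi$ be tame, and let $c$ list the words of $\Pos$ on which $\chi$ is false. For each other word $w$, and $\prop^\omega$ is one of them, Lemma~\ref{lem:ladder} gives a solution of $(c,w)$ of polynomial cost. The disjunction of these solutions is $\sim$-equivalent to $\chi$. We conclude by Lemma~\ref{lem:tame}.
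\end{proof}

\subsection{Disjunction with unary operators}

The next lemma is the counterpart, in our setting, of a case of the short formula property of~\cite{MFL23}.

\begin{lemma}\label{lem:unary}
If $\vee\in O\subseteq\{\vee,\lX,\lF,\lG\}$, then $O$ is short.
\end{lemma}
\begin{proof}
The operator $\lX$ commutes with the others, and $\lX^kp\sim\lX^np$ for $k\ge n$. So we may assume that our formula is built with $\vee,\lF,\lG$ from formulae $\lX^kp$ with $k\le n$. Call these formulae, and the formulae $\lF\lX^kp$, \emph{simple}. Define \emph{chains} by the grammar
\[
\theta::=\lG\eta\ \mid\ \lG(\eta\vee\theta)\ \mid\ \lF\theta,
\]
where $\eta$ is a disjunction of at most $n$ simple formulae. A chain that is true on a word is true on all its suffixes. Hence each of the two recursive rules can only enlarge the set of words on which a chain is true. Omitting the applications that do not enlarge it within $\Pos$ leaves at most $n$ of them. So every chain is $\sim$-equivalent to a chain of polynomial size.

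We claim that if $\chi$ is true on $w\in\Pos$, then some simple formula or chain $\chi_w$ is true on $w$ and implies $\chi$. It will use only $\vee$ and operators of $\chi$. We use induction on $\chi$, the case $\lX^kp$ being immediate.
\begin{itemize}
\item For a disjunction, use a disjunct that is true on $w$.
\item For $\lF\varphi$, use $\lF\varphi_{w'}$, where $w'$ is a suffix of $w$ that satisfies $\varphi$, and simplify $\lF\lF$ to $\lF$.
\item For $\lG\varphi$, list the formulae $\varphi_{w'}$ for the successive distinct suffixes $w'$ of $w$. If they are all simple, use $\lG\eta$, where $\eta$ is their disjunction. Otherwise, let $\theta$ be the first chain in the list and $\eta$ the disjunction of the formulae before it. Use $\lG(\eta\vee\theta)$, or $\theta$ itself if it comes first.
\end{itemize}
The disjunction of the formulae $\chi_w$, over the words $w\in\Pos$ that satisfy $\chi$, is $\sim$-equivalent to $\chi$.
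\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}

We first show that $O$ is short. Let $O_b$ be the set of Boolean connectives in $O$. The following cases are exhaustive.
\begin{enumerate}
\item $O_b=\{\vee\}$. Since $O$ is not critical, Lemma~\ref{lem:release} or Lemma~\ref{lem:unary} applies. The case $O_b=\{\wedge\}$ is dual.
\item $O_b$ contains $\Leftrightarrow$. The vector of $\varphi\Leftrightarrow\psi$ is the sum of the vectors of $\varphi$ and $\psi$. So a tame formula is equivalent to $p\Leftrightarrow p$ or to a combination of at most $n$ members of $\Sigma$. Lemma~\ref{lem:tame} applies.
\item Both $\wedge$ and $\vee$ are definable from $O_b$. A tame formula is equivalent to $\bigvee_{w}\bigwedge_{w'}\sigma_{w,w'}$, where $w$ and $w'$ range over $\Pos$. This is the classical interpolation from pairs~\cite{BP75}. Lemma~\ref{lem:tame} applies.
\item $O_b$ is $\{\Rightarrow\}$ or $\{\vee,\Rightarrow\}$. We may use $\vee$, since $\varphi\vee\psi\equiv(\varphi\Rightarrow\psi)\Rightarrow\psi$. Let $\chi$ be tame. Delete every $\lF$ from $\chi$, and replace every application of $\vee,\Rightarrow,\lU,\lW$ by its right argument. The result implies $\chi$ and uses only $O':=O\cap\{\lX,\lG,\lR,\lM\}$. By case~1 for $O'\cup\{\vee\}$, it is equivalent to a formula $\zeta$ of polynomial size. As in case~3, we have $\chi\sim\bigvee_w(\zeta\vee\bigwedge_{w'}\sigma_{w,w'})$. The identity
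\[
\zeta\vee(\sigma_1\wedge\dots\wedge\sigma_n)\equiv\bigl(\sigma_1\Rightarrow(\cdots\Rightarrow(\sigma_n\Rightarrow\zeta))\bigr)\Rightarrow\zeta
\]
removes the conjunctions, and Lemma~\ref{lem:tame} applies.
\end{enumerate}
A finite value of $\opt_O(\cS)$ is thus polynomially bounded. A separating formula can be guessed and checked in polynomial time, so the problem is in $\NP$.

The $\NP$-hardness of these fragments is known~\cite{BNR23,BNR24}. We recall why constant words suffice. A formula of size at most $2k-1$ mentions at most $k$ propositions~\cite{BNR23}. To distinguish two words, it must mention a proposition on which they differ. Consider an instance of hitting set, with non-empty sets $H_1,\dots,H_l\subseteq Z$ and budget $k$.
\begin{itemize}
\item If $O$ contains $\vee$ or $\lW$, take the positive words $H_i^\omega$, the negative word $\emptyset^\omega$, and $B=2k-1$. The disjunction of a hitting set separates them. The case of $\wedge$ or $\lM$ is symmetric.
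\item If $O$ contains $\Rightarrow$, add a proposition $z$. Take the positive words $(Z\setminus H_i)^\omega$ and $(Z\cup\{z\})^\omega$, the negative word $Z^\omega$, and $B=2k+1$. A hitting set $\{p_1,\dots,p_k\}$ gives the formula $p_1\Rightarrow(\cdots\Rightarrow(p_k\Rightarrow z))$.
\end{itemize}
In both cases, a separating formula of size at most $B$ mentions at most $k$ propositions of $Z$, and these form a hitting set.

In the remaining case, $O$ contains $\Leftrightarrow$ and all its operators are affine on constant words. It is $\NP$-hard to decide whether a non-homogeneous linear system over $\mathbb F_2$ has a solution of weight at most $k$~\cite{BMT78}. Take one proposition per unknown. For each equation, take the constant word in which exactly the unknowns of that equation are false, and make it negative if the right-hand side is $1$ and positive otherwise. Add the positive word $\prop^\omega$ and set $B=2k-1$. The falsity of a separating formula is a linear function of the falsity of its propositions, so a formula of size at most $B$ gives a solution of weight at most $k$. Conversely, joining the support of a solution with $\Leftrightarrow$ gives a separating formula. \qed

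\medskip
Lemma~\ref{lem:tame} and cases~2 and~3 use only that $\Pos$ is finite and closed under suffixes. The fragments in these two cases, which include full $\LTL$, are therefore $\NP$-complete with a binary bound on all ultimately periodic words.

\section{Learning critical fragments of $\CTL$ is $\NEXP$-hard}

Let $\CTL(O)$ be the set of $\CTL$-formulae whose operators are in $O$, each temporal operator being preceded by a path quantifier. As in~\cite{BNR23}, a quantifier and its operator form a single sub-formula, and the examples are finite Kripke structures.

\begin{corollary}
For critical $O$, learning $\CTL(O)$ with a binary size bound is $\NEXP$-complete.
\end{corollary}
\begin{proof}
Membership is proved as in Proposition~\ref{prop:upper}. For hardness, we use the translation of~\cite{BNR23,BNR24}. View each word as a Kripke structure in which every state has one successor. Path quantifiers then have no effect. Neither erasing them nor inserting existential ones increases the size of a formula. So the least separating size is unchanged, and Theorem~\ref{thm:hard} applies.
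\end{proof}

\section{Conclusion}

On eventually constant words, we have determined for which fragments with a binary Boolean connective the $\NP$-completeness of learning survives a binary size bound. It survives for all of them except the $48$ critical ones, which become $\NEXP$-complete. Three questions remain open. The first is whether $\NEXP$-hardness holds with a fixed number of propositions. The second is the complexity of non-critical fragments without a binary Boolean connective, such as $\{\lU,\lR\}$. The third is the complexity, on words with arbitrary periods, of the fragments in cases~1 and~4 of the proof of Theorem~\ref{thm:easy}.

\end{document}
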